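# Feasibility of Mixed-Criticality Systems under Fluid Scheduling on Multiprocessors Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online scheduling of dual-criticality implicit-deadline sporadic tasks on identical processors. Fluid models with two, and then many, execution rates per task have enlarged the class of systems known to be schedulable, but neither an exact feasibility test nor an optimal scheduling algorithm has been found. We prove that neither exists. When the number of processors is part of the input, it is undecidable whether a system has a correct online scheduler, and the feasible systems are not even recursively enumerable. Further, there is a feasible system none of whose correct schedulers is computable. These results hold for fluid schedulers with real or integer release times, and for non-fluid schedulers with integer release times that may preempt at any instant. They also hold for ordinary constrained-deadline sporadic tasks, whose online feasibility is known to be decidable when releases and preemptions are confined to integer times.

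## 1 Introduction

In the mixed-criticality (MC) model of Vestal [16], a scheduler learns that a job needs its larger execution budget only by running it. The basic multiprocessor case has two criticality levels and implicit deadlines. Call such a system *feasible* if some online scheduler meets all the required deadlines. One would like an *exact test*, which recognizes the feasible systems, and an *optimal algorithm*, which schedules all of them.

Fluid scheduling has been a main route towards these goals. MC-Fluid [10] gives each task at most two execution rates and has the optimal speed-up bound of 4/3 against a clairvoyant scheduler [3]. It nevertheless rejects feasible systems. Ramanathan, Easwaran and Cho [14] recover some of these by using several rates after the mode switch. They point out that the gain is hard to assess because no exact feasibility test is known.

We show that no refinement of these models can reach either goal. An online scheduler must be ready for several futures at once, and this can force it to do exact arithmetic on the progress of its jobs.

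**Example 1.** Suppose six jobs lag behind a reference schedule by $x,-x,y,-y,y',-y'$. The value $x$ is inherited from the past, and the scheduler chooses $y$ and $y'$. Suppose four futures are possible, and in each a certain set of jobs cannot afford a positive total lag:

$$y+y'-x\le0,\qquad x-y-y'\le0,\qquad y-y'\le0,\qquad y'-y\le0 .$$

A clairvoyant scheduler needs only one of these inequalities. An online scheduler needs all four, so it must choose $y=y'=x/2$. If $y$ is handed on as the next $x$, the halving continues forever.

The difficulty is to obtain this behaviour from independent sporadic tasks. They may be released in any alignment, and every unintended alignment must be harmless.

**Contributions.** The following results hold for deterministic online schedulers, either fluid with real or integer release times, or non-fluid with integer release times and arbitrary preemption instants.

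- Feasibility of dual-criticality implicit-deadline sporadic systems is undecidable when the number of processors is part of the input. Every sound schedulability test fails to accept some feasible system (Theorem 4).
- One fixed feasible system has no computable correct scheduler. Hence there is no optimal algorithm, whatever running time is allowed (Theorem 5).
- Some feasible system has a computable correct scheduler, but none that uses finitely many rates and a rational time quantum (Theorem 6).
- All three statements also hold for single-criticality constrained-deadline sporadic systems.

**Related Work.** MC scheduling is strongly NP-hard for finite job sets [2] and for dual-criticality implicit-deadline tasks [1]. Picard et al. [13] give an exact test for a given memoryless scheduler on one processor in discrete time.

For single-criticality sporadic tasks, Fisher et al. [7] found a system that can be scheduled clairvoyantly but not online. That obstacle is a lack of information, whereas the system in Theorem 5 does have a correct online scheduler. The closest work is by Bonifaci and Marchetti-Spaccamela [5]. For constrained deadlines in discrete time, they decide online feasibility and construct a correct scheduler in exponential time. They also show that, with integer releases, continuous schedules add no power to a clairvoyant scheduler. Our results show that online schedulers behave differently in both respects. Undecidability is known for task automata [6], but there releases are controlled by timed automata that can observe job completions.

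Our encoding of polynomials by mass-preserving linear maps follows the theory of probabilistic automata [4, 15]. The inequalities in Lemma 5 are cut conditions of the kind that arise in Horn's flow formulation [8].

**Organization.** Sect. 2 defines the model and gives two simple reductions. Sect. 3 introduces a game on lags and encodes Diophantine equations in it. Sect. 4 builds a prescribed capacity profile from sporadic tasks. Sect. 5 uses this profile to turn the game into a task system. Sect. 6 proves the main theorems, and Sect. 7 concludes.

## 2 System Model

An MC task is a tuple $(T_i,\chi_i,C_i^L,C_i^H)$ with $\chi_i\in\{LO,HI\}$ and positive integers $C_i^L\le C_i^H\le T_i$. LO-tasks have $C_i^L=C_i^H$. The task releases jobs at nonnegative times at least $T_i$ apart. A job released at $r$ has the *window* $[r,r+T_i)$ and needs at most $C_i^H$ units of execution. There are $m$ identical processors.

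**MC Modes.** The system starts in LO-mode. It switches to HI-mode when a job has executed for $C_i^L$ without completing. LO-tasks may then be dropped.

**Schedulers.** A *fluid* scheduler gives each job a measurable rate in $[0,1]$ during its window, with total rate at most $m$. Execution allocated to a completed job is wasted. A *non-fluid* scheduler uses only the rates 0 and 1, with finitely many changes in any bounded interval. All schedulers are deterministic and *online*: the rates up to time $t$ depend only on what has been observed up to time $t$. We consider three settings:

- **(S1)** fluid schedulers and real release times;
- **(S2)** fluid schedulers and integer release times;
- **(S3)** non-fluid schedulers and integer release times.

**Definition 1 (Feasibility).** A scheduler is *correct* if HI-tasks always meet their deadlines, and LO-tasks meet theirs whenever no mode switch occurs. A system is *feasible* if it has a correct scheduler.

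A correct scheduler in (S1) or (S3) is also one in (S2).

We use a weak notion of computability. Consider finite sequences of integer releases in which each job needs exactly $C_i^L$. A scheduler is *computable* if an algorithm, given such a sequence, a job and an integer $t$, can approximate to any precision the execution allocated to that job by time $t$.

### 2.1 Constrained-deadline and weighted systems

A *constrained-deadline* (CD) task is a triple $(C_i,D_i,T_i)$ with $0<C_i\le D_i\le T_i$. A job released at $r$ must be allocated $C_i$ units in its window $[r,r+D_i)$. Equivalently, its *idle time*, the integral of one minus its rate over the window, must not exceed its *laxity* $D_i-C_i$. Early completions can be ignored, so the scheduler observes only releases. Feasibility and computability are defined as above.

For CD systems with integer parameters, a correct scheduler in (S2) gives one in (S3). Indeed, the allocations in $[t,t+1)$ are known at the integer time $t$, and McNaughton's wrap-around rule [12] realizes them.

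A HI-task can imitate a constrained deadline, because it must leave room for an overrun.

**Lemma 1.** *Let $\tau$ be a CD system with integer parameters on $m\le|\tau|$ processors. Form an MC system on $|\tau|$ processors from the HI-tasks $(T_i,HI,C_i,C_i+T_i-D_i)$ and $|\tau|-m$ LO-tasks $(1,LO,1,1)$. In each setting, a correct scheduler for either system gives one for the other, and computability is preserved.*

*Proof.* Given a scheduler for $\tau$, use it for the HI-tasks in LO-mode and give each LO-task its own processor. At a mode switch, a pending HI-job has been idle for at most $D_i-C_i=T_i-C_i^H$. From then on, give each HI-task its own processor. All required deadlines are met.

Conversely, simulate a correct MC scheduler with the LO-tasks released at every integer and all jobs needing exactly $C_i^L$. The HI-tasks then have $m$ processors. Suppose a HI-job released at $r$ has not received $C_i$ by $r+D_i$. The history up to that time is the same if the job needs $C_i^H$, and in that case it misses its deadline. So the simulation schedules $\tau$ correctly. ∎

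In a *weighted* CD system, task $i$ also has a *width* $w_i>0$. A job running at rate $\theta$ contributes $w_i\theta$ to the *load*, which must not exceed $m$.

**Lemma 2.** *Let the widths be integers, and replace each task $i$ by $w_i$ independent copies of width one. In (S1) and (S2), a correct scheduler for either system gives one for the other, and computability is preserved.*

*Proof.* Given a scheduler for the copies, release all copies of each task together and average their rates.

Conversely, consider every way $\sigma$ of selecting one copy of each task. Run the weighted scheduler on the releases of the selected copies, obtaining rates $\theta_i^\sigma$. Give each copy of task $i$ the average of $\theta_i^\sigma$ over the selections that contain it. Every job is allocated at least $C_i$. The total rate is the average of $\sum_iw_i\theta_i^\sigma$ over all $\sigma$, which is at most $m$. ∎

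In Sects. 4 and 5, time parameters, widths and $m$ may be rational. We scale them to integers in Sect. 6.

## 3 The Lag Game

We first isolate the mechanism of Example 1. *Workers* hold lags between the two halves of a round, and *carriers* hold lags from one round to the next. For a vector $z$ and a set $X$, write $z(X)=\sum_{i\in X}z_i$.

**Definition 2 (Lag game).** The *players* are workers $1,\dots,n$ and carriers $R_1,\dots,R_{n_R}$. There are $Q\ge2$ *options*, numbered $0,\dots,Q-1$. An option has the form
$$(X_1\subsetneq\dots\subsetneq X_h;\ b),$$
where $b\in\{-1,0,1\}$ and the $X_l$ are nonempty sets of players. The carriers in each $X_l$ form an initial segment of $R_1,R_2,\dots$, possibly empty. A real vector $z$ *obeys* the option if $z(X_l)\ge b$ for all $l$.

In each round, the adversary names an option $q$ and the scheduler answers with a vector $z$ obeying it. The adversary then names $q'$ with $(q,q')\ne(0,0)$, and the scheduler answers with $z'$ obeying $q'$. Let $\hat z$ be the first answer of the next round. A strategy for the scheduler is *winning* if it always ensures
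$$z_i+z'_i\le0\ \text{ for workers } i,\qquad z'_R+\hat z_R\le0\ \text{ for carriers } R. \tag{1}$$
It is *bounded* if all entries of its answers lie in $[-1,1]$.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]: from a program enumerating $S\subseteq\mathbb N$, one can compute an integer polynomial $f$ such that $v_0\in S$ if and only if $f(v_0,v_1,\dots,v_k)=0$ for some $v_1,\dots,v_k\in\mathbb N$.

**Theorem 1.** *From programs enumerating two sets $S_0,S_1$ of positive integers, one can compute a lag game and a rational $\rho\in(0,1)$ with the following properties.*

*(a) If $S_0\cap S_1=\emptyset$, there is a bounded winning strategy. If $S_0=\emptyset$, it can be taken rational and computable.*

*(b) There are an eventually constant sequence of adversary pairs $(q,q')$ and two fixed workers such that every winning strategy behaves as follows. For each $\nu\ge1$, its first answer in round $\nu+3$ gives these workers the lags $\rho^\nu$ and $\rho^\nu\pi(\nu)$, where $\pi(\nu)=0$ if $\nu\in S_0$ and $\pi(\nu)=1$ if $\nu\in S_1$.*

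*Proof.* **A linear system.** Let $f_0,f_1$ be polynomials in $v=(v_0,\dots,v_k)$ that represent $S_0,S_1$. Let $\Delta$ bound the degrees of $f_0^2$ and $f_1^2$. Let $N$ be the number of monomials of degree at most $\Delta$, and put $\rho=1/(2^\Delta N+1)$.

We use vectors with $d=N+3$ coordinates: one for each such monomial $\mu$, two *flags* $\alpha_0,\alpha_1$, and a *sink*. Coordinate 1 is the constant monomial, and $e_1$ is its unit vector. Write $\Sigma x$ for the sum of the coordinates of $x$. For a polynomial $f=\sum f_\mu\mu$, write $\langle f,x\rangle=\sum f_\mu x_\mu$. Let $\mu^{+j}$ be $\mu$ with $v_j+1$ substituted for $v_j$.

The unknowns are vectors $x,x^0,\dots,x^k,x^*$. Here $x^j$ is meant to be the state $x$ after $v_j$ has been incremented. For $0\le j\le k$, every $\mu$, and $i\in\{0,1\}$, impose

$$x^j_\mu\ge\rho\langle\mu^{+j},x\rangle, \tag{2}$$

$$x^j_{\alpha_i}\ge\rho x_{\alpha_i}\ \ (j\ge1),\qquad x^0_{\alpha_0}+x^0_{\alpha_1}\ge\rho x_1, \tag{3}$$

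$$x^j_{\rm sink}\ge\Sigma x-g_j(x), \tag{4}$$

$$x^0_{\alpha_i}\ge0,\qquad x^*\ge x_1e_1, \tag{5}$$

$$x_{\alpha_i}\le\langle f_i^2,x\rangle. \tag{6}$$

Here $g_j(x)$ is the sum of the right-hand sides of those inequalities in (2) and (3) that concern $x^j$. The coefficients of $\mu^{+j}$ are nonnegative and sum to at most $2^\Delta$. Hence $g_j(x)\le\Sigma x$ whenever $x\ge0$.

Clear denominators and add enough copies of each scalar variable, each tied to its original by two inequalities. Every inequality can then be written as "a signed sum of distinct variables is at most 0". Add one further variable $K$ that occurs in no inequality.

**The game.** Each variable $\xi$ has two workers $\xi^+$ and $\xi^-$. There are $d+1$ carriers. The options are as follows.

- Option 0 is $(\{K^-\};1)$.
- The *mass test* is $(\{x_1^+,\dots,x_d^+\};-1)$.
- There is a *test* $(X;0)$ for each inequality, where $X$ consists of its variables with their signs. There are also such tests for each pair $\{\xi^+,\xi^-\}$ and for the set of all workers.
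- For each $y\in\{x,x^0,\dots,x^k,x^*\}$, the option $\mathrm{Move}(y)$ has $b=0$ and
$$X_l=\{R_1,\dots,R_l\}\cup\{y_1^\pm,\dots,y_{l-1}^\pm,y_l^+\}\quad(1\le l\le d).$$
Its last set $X_{d+1}$ contains all players.
- The option Start is $(\{R_1,K^+\}\subsetneq\text{all players};\ 0)$.

**Proof of (b).** Fix a winning strategy and a round with $q\ne0$. The adversary may choose as $q'$ any option $(X;b)$ from the first three items. By (1), $z(X)\le-b$ must therefore hold for all of them.

Call the round *balanced* if also $z(\text{workers})\ge0$. The pair tests then give $z(\xi^-)=-z(\xi^+)$ for every variable. So the values $\xi:=z(\xi^+)$ satisfy (2)–(6), $\Sigma x\le1$ and $K\ge1$.

Suppose a balanced round ends with $\mathrm{Move}(y)$ and the next round begins with $\mathrm{Move}(x)$. The last sets of these options, together with (1), give
$$\hat z(\text{workers})\ge-\hat z(\text{carriers})\ge z'(\text{carriers})\ge-z'(\text{workers})\ge z(\text{workers})=0 .$$
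So the next round is balanced. The same chain of inequalities for the sets $X_l$ shows that its value $\hat x$ satisfies $\hat x\ge y$. With Start in place of $\mathrm{Move}(y)$, the next round is again balanced, and $\hat x_1\ge K\ge1$.

Let round 1 consist of the all-workers test, which makes it balanced, followed by Start. Let every later round begin with $\mathrm{Move}(x)$, and let round 2 end with $\mathrm{Move}(x^*)$. In round 3 we have $x\ge e_1$ and $\Sigma x\le1$, so $x=e_1$.

Now suppose a round with $\Sigma x=1$ ends with $\mathrm{Move}(x^j)$. Summing (2)–(4) gives $\Sigma x^j\ge1$. Since $\hat x\ge x^j$ and $\Sigma\hat x\le1$, we get $\hat x=x^j$, with equality in (2)–(4) for this $j$. By induction, after $v_j$ such moves for each $j$,
$$x_\mu=\rho^{|v|}\mu(v),\qquad\text{where } |v|=v_0+\dots+v_k .$$

The required sequence ends every round from the third on with $\mathrm{Move}(x^0)$. In round $\nu+3$ we have $x_1=\rho^\nu$. The two flags are $\rho^\nu\pi(\nu)$ and $\rho^\nu(1-\pi(\nu))$ for some $\pi(\nu)\in[0,1]$.

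If $\nu\in S_i$, the adversary could instead continue with moves $j\ge1$ until $f_i(v)=0$. Each such move multiplies flag $\alpha_i$ by $\rho$, and at the end (6) makes that flag at most zero. So it was already zero. This proves (b) for the workers $x_1^+$ and $x_{\alpha_0}^+$.

**Proof of (a).** Call $s\in\mathbb R^d$ *safe* if $s\ge0$, $\Sigma s\le1$, and there are $\sigma\ge0$ and $v\in\mathbb N^{k+1}$ such that
$$s_\mu=\sigma\mu(v)\ \text{ for all }\mu,\qquad s_{\alpha_i}\le\sigma,\qquad s_{\alpha_i}=0\ \text{ if } v_0\in S_i .$$
The vectors $0$ and $e_1$ are safe.

For every safe $s$ and every unknown vector $y$, the system (2)–(6) has a solution with $y=s$ in which all vectors are safe. If $y$ is not $x$, set the other vectors to zero. If $y$ is $x$, then (6) holds because $f_i(v)^2\ge1$ whenever $v_0\notin S_i$. Take $x^*=x_1e_1$ and equality in (2)–(4). In $x^0$, put the whole flag mass $\rho\sigma$ on a flag $\alpha_i$ with $v_0+1\notin S_i$. Such an $i$ exists by disjointness. If $S_0=\emptyset$, always take $i=0$.

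The strategy keeps a safe vector $s$, initially 0. Put $s_0=s_{d+1}=0$.

In the first half of a round, use the solution with $y=s$ if $q=\mathrm{Move}(y)$, and the zero solution otherwise. Put $K=-1$ if $q=0$, and $K=1$ otherwise. Answer
$$z(\xi^\pm)=\pm\xi,\qquad z(R_l)=s_{l-1}-s_l .$$
This obeys $q$. For $\mathrm{Move}(y)$, every set has sum 0. For Start, the sums are $1-s_1\ge0$ and 0. For option 0 the sum is 1, and for each test it is 0.

In the second half, replace $s$ by the value of $y$ if $q'=\mathrm{Move}(y)$, by $e_1$ if $q'$ is Start, and by 0 otherwise. Answer
$$z'(\xi^\pm)=\mp\xi,\qquad z'(R_l)=s_l-s_{l-1} .$$
Moves are obeyed with equality, and Start is obeyed because $1-K\ge0$. The tests are obeyed because the variables solve (2)–(6) and $\Sigma x\le1$. If $q'=0$, then $q\ne0$, so $z'(K^-)=1$. Finally, (1) holds with equality and all entries lie in $[-1,1]$. ∎

## 4 Capacity Profiles

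To realize the game we need processor capacity that varies with time in a prescribed way. In this section we build it from sporadic tasks. A single wide job absorbs all overload. Whenever a task is displaced, the overload it causes is paid for by work that leaves the window of that job.

Fix rationals $\delta\ge1$ and $u=100\delta$. Put
$$a=5u,\qquad a'=a+\delta,\qquad M=13u,\qquad L=M+2a',\qquad H=2M+2 .$$
A *frame* is an interval of length $L$, which we identify with $[0,L]$. It consists of

- two *ends*, $[0,a]$ and $[L-a,L]$;
- two *zones*, $[a,a']$ and $[L-a',L-a]$;
- the *middle*, $[a',L-a']$, of length $M$.

Let $V$ be the union of the zones and $O$ the rest of the frame. We ignore sets of measure zero. A *profile* is a nonnegative step function $p$ on the frame, with rational values and breakpoints. It is symmetric about $L/2$, zero on $O$, and positive just after $a$.

For $x\in[a,a']$, define two tasks with $C=D$, called *trains*:

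| Type | $k$ | $D$ | $T$ | Canonical windows, in units of $u$ |
|---|---|---|---|---|
| I | 4 | $x$ | $(L-x)/3$ | [0,5], [6,11], [12,17], [18,23] |
| II | 5 | $L-4x$ | $x$ | [0,3], [5,8], [10,13], [15,18], [20,23] |

The *canonical* releases are $0,T,\dots,(k-1)T$. The last column gives the endpoints of their windows to within $4\delta$. Both types satisfy
$$(k-1)T+D=L,\qquad D\ge2u,\qquad u/2\le T-D\le H-L .$$
The union $W^*$ of the canonical windows is symmetric about $L/2$. It meets the first zone in $[a,x]$ for type I and in $[x,a']$ for type II.

**Lemma 3.** *For any legal release sequence of a train, let $W$ be the part of the frame covered by its windows, and let $\eta=|W^*|-|W|$. Then*
$$\eta\ge0,\qquad |(W^*\setminus W)\cap V|\le\eta,\qquad |W^*\setminus W|\le50\eta .$$

*Proof.* If fewer than $k$ windows meet the frame, then $\eta\ge D$. If more than $k$ do, the frame contains $k$ gaps, so $\eta\ge T-D$. In both cases $\eta\ge u/2$, and the claims follow from $|V|=2\delta$ and $L\le24u$.

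Otherwise the releases are $(i-1)T+s_i$ with $s_1\le\dots\le s_k$. Put $s^-=\max(-s_1,0)$ and $s^+=\max(s_k,0)$. These amounts stick out of the frame, so $s^-+s^+\le\eta$. We may assume $\eta<u/2$.

Each canonical window loses at most its first $s^+$ and its last $s^-$ time units. Hence $|W^*\setminus W|\le k\eta$. The set $W^*\cap V$ consists of an initial piece of one window and a final piece of another, each of length at most $\delta$. Since $D\ge2u$, the former loses at most $s^+$ and the latter at most $s^-$. ∎

**Lemma 4 (Profile).** *Given a weighted task set $\tau'$, a profile $p$ and a rational $B>0$, one can compute a capacity $m$ and additional tasks as follows. One additional task has $D=L$ and $T=H$, and its windows are the frames. For a frame in which $\tau'$ has load $\lambda(t)$, put*
$$E=\int_0^L(\lambda(t)-p(t))^+\,dt .$$

*(a) Suppose an online rule for $\tau'$, which may observe the frames, always keeps $E\le B$. Then it extends to an online schedule of load at most $m$ in which all additional jobs meet their deadlines, for arbitrary real release times.*

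*(b) There is a rational $H$-periodic release pattern of the additional tasks, with frames starting at $0,H,2H,\dots$, under which every schedule that meets their deadlines has $E\le B$ in every frame.*

*Proof.* For each jump of $p$ at a point $x\in(a,a')$, add a *light* train with parameter $x$. Its width $w_j$ is the size of the jump. It has type I for an upward jump and type II for a downward jump. Then, for a constant $c>0$,
$$p=c-\sum_jw_j\mathbf 1_{W_j^*}\quad\text{on } V .$$
Add two *heavy* trains of width $50c$: type I with $x=a$, and type II with $x=a'$. By the table, the union of their canonical windows is exactly $O$.

Let $\Lambda$ be the total load of the trains and $\tau'$, and let $\Lambda_h$ be the load of the heavy trains. We claim that
$$\int_0^L(\Lambda-c)^+\le B_0+E, \tag{7}$$
with equality for canonical releases, where
$$B_0=50c\,(|W_{\rm I}^*|+|W_{\rm II}^*|)+\sum_jw_j|W_j^*\cap O|-c|O|>0 .$$

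To see this, use the pointwise bounds
$$(\Lambda-c)^+\le\Lambda-c+c\,\mathbf 1_{\{\Lambda_h=0\}}\quad\text{on } O,$$
$$(\Lambda-c)^+\le\Lambda_h+\sum_jw_j\mathbf 1_{W_j\setminus W_j^*}+(\lambda-p)^+\quad\text{on } V .$$
Both are equalities for canonical releases. In general, $\int\Lambda_h$ falls short of its canonical value by $50c(\eta_{\rm I}+\eta_{\rm II})$. By Lemma 3, this pays for the term $c\,\mathbf 1_{\{\Lambda_h=0\}}$ on $O$. Light train $j$ contributes $w_j$ times
$$|W_j|-|W_j\cap W_j^*\cap V|=|W_j^*\cap O|-\eta_j+|(W_j^*\setminus W_j)\cap V|\le|W_j^*\cap O| .$$
Since $p=0$ on $O$, the terms in $\lambda$ add up to $E$. This proves (7).

Choose a rational $\Omega$ larger than both $(B_0+B)/L$ and the total width of the trains and $\tau'$. Add the *frame task*, with $D=L$, $T=H$, width $\Omega$ and laxity $(B_0+B)/\Omega$. Put $m=\Omega+c$.

For (a), run the trains throughout their windows and the frame job at rate $1-(\Lambda-c)^+/\Omega$. By (7), the frame job meets its deadline. The load is at most $m$ inside frames and at most $\Omega$ outside them.

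For (b), release the trains canonically in every frame. This is legal because $T-D\le H-L$. The rate of the frame job is at most $1-(\Lambda-c)^+/\Omega$, so equality in (7) forces $E\le B$. ∎

## 5 From the Game to a Task System

Fix a lag game. A frame will represent a round, and its zones the two halves. The construction has three steps:

1. We represent each option by short time slots of suitable capacities.
2. We place all these slots in a profile and add a task whose releases select one option in each zone.
3. We show that the intended releases enforce the game, and that no other releases do harm.

Put
$$\omega=n+n_R,\qquad P=10Q,\qquad \delta=3(n+3)P,\qquad \gamma=3^{-(n+4)}/Q .$$

### 5.1 Options as slots

A *slot* has a length, a capacity in $[0,\omega]$, and a *cell number* in $\{1,\dots,n+1\}$. The *reach* of worker $i$ is $i$, and the reach of a carrier is $n+1$. A player may use the slots whose cell number is at most its reach.

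An *allocation* of a list of slots gives each player a rate in $[0,1]$, possibly varying with time, in the slots it may use. The total rate must not exceed the capacity. Let $\mathrm{idle}_i$ be the total length of the slots that $i$ may use, minus the execution it receives in them.

**Lemma 5.** *One can compute rationals $0<\varepsilon\le Y_i\le1$, with one $Y_i$ for each player, and a list of rational slots for each option. The total length of all the lists is at most $\gamma/2$, and the following hold for each option.*

*(a) For every allocation of its slots, the vector $z_i=(\mathrm{idle}_i-Y_i)/\varepsilon$ obeys the option.*

*(b) For every $z$ with entries in $[-1,1]$ that obeys the option, some allocation has $\mathrm{idle}_i\le Y_i+\varepsilon z_i$ for all $i$.*

*Proof.* The lengths, the $Y_i$ and $\varepsilon$ can be scaled down together, so we ignore the upper bounds. Let $G=4(h_{\max}+1)$, where $h_{\max}$ is the largest number of sets in an option. Put $Y_i=G^i$ for worker $i$, and $Y_{R_s}=sG^{n+1}$.

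Fix an option $(X_1\subsetneq\dots\subsetneq X_h;b)$. The *layer* $l(i)$ of player $i$ is the least $l$ with $i\in X_l$, or $h+1$ if there is none. Let $\kappa_l$ be the number of carriers in $X_l$, with $\kappa_0=0$. For $0\le l\le h$, define $F(0,l)=0$ and
$$F(j,l)=\frac{l\,G^j}{l(j)-1/2}\quad(1\le j\le n),\qquad F(n+1,l)=\Big(\kappa_l+\frac l{h+1}\Big)G^{n+1}.$$

For $j\ge1$, the increment $F(j,l)-F(j,l-1)$ is at least $G^j/(h+1)$. For $j\le n$ it is at most $2G^j$. It therefore increases strictly with $j$. So there are slots $(j,l)$ of positive length, for $1\le j\le n+1$ and $1\le l\le h$, such that the slots $(j',l')$ with $j'\le j$ and $l'\le l$ have total length $F(j,l)$. Slot $(j,l)$ has cell number $j$.

A player $i$ with reach $j$ and layer $l$ satisfies
$$F(j,l-1)<Y_i,\qquad\text{and}\qquad Y_i<F(j,l)\ \text{ if } l\le h . \tag{8}$$
For carriers this uses the initial-segment condition of Definition 2.

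Define a reference allocation. A player of layer $l\le h$ has rate 0 in its slots of lower layers and rate 1 in its slots of higher layers. In its slots of layer $l$ it has the constant rate that makes $\mathrm{idle}_i=Y_i$. By (8), this rate lies strictly between 0 and 1. Players of layer $h+1$ have rate 0 throughout.

Let the capacity of each slot be its total reference rate. Then lower the capacity of slot $(1,1)$ by $b\varepsilon$ divided by its length.

(a) In the reference allocation, the players of $X_l$ receive all execution in layers up to $l$ and run at full rate in higher layers. Every allocation therefore gives them at most their reference execution minus $b\varepsilon$. This says that $z(X_l)\ge b$.

(b) Start from the reference allocation. Give each player $i$ of layer $l\le h$ exactly $\varepsilon z_i$ less execution in slot $(1,l)$. For each $l<h$, choose a player of layer $l+1$ and move $\varepsilon(z(X_l)-b)\ge0$ of its execution from slot $(1,l+1)$ to slot $(1,l)$.

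The total execution in slot $(1,1)$ changes by at most $-b\varepsilon$, and in the other slots it does not increase. Players of layers up to $h$ now have $\mathrm{idle}_i=Y_i+\varepsilon z_i$.

The changes are bounded by a fixed multiple of $\varepsilon$. So for a small enough computable $\varepsilon$, common to all options, the rates stay in $[0,1]$ and the capacities in $[0,\omega]$. By (8), players of layer $h+1$ then also have $\mathrm{idle}_i\le Y_i-\varepsilon$. ∎

### 5.2 The profile and the tasks

The *depth* of a point in a zone is its distance from the middle. For $0\le j\le n+2$ and each option $q$, place a *group* $(j,q)$ in both zones, starting at depth
$$y_{j,q}=(j+\tfrac12)P+2q-1 .$$
In order of depth, the group consists of a *block* of length $\beta_{j,q}$ and then the slots of option $q$ with cell number $j$. The block lengths are
$$\beta_{0,q}=(q+1)\gamma,\qquad \beta_{j,q}=3^{n+2-j}Q\gamma\ \ (1\le j\le n+1),\qquad \beta_{n+2,q}=(Q-q)\gamma .$$
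Each group is shorter than $1/4$. The groups $(j,\cdot)$ of a zone form *cell* $j$, which lies at depths between $(j+0.4)P$ and $(j+0.7)P$. Cells 0 and $n+2$ contain no slots.

The sum $\beta^*=\sum_j\beta_{j,q}$ does not depend on $q$. The totals $\beta_j=\sum_q\beta_{j,q}$ satisfy
$$\beta_i\ge\gamma+\sum_{j>i}\beta_j\qquad(1\le i\le n). \tag{9}$$

Let $p=0$ on $O$ and on the blocks, and call this time *blocked*. On a slot, let $p$ be $\omega$ plus the capacity of the slot. On the rest of the zones, let $p=2\omega$. Time that is neither blocked nor in a slot is *free*. This includes all time outside frames.

The set $\tau'$ consists of the following tasks:

| Task | Width | $D$ | $T$ | Laxity |
|---|---|---|---|---|
| Selector | $\omega$ | $1$ | $P$ | $0$ |
| Worker $i$ | $1$ | $M+2(i+0.7)P$ | $H$ | $M+2\sum_{j\le i}\beta_j+2Y_i$ |
| Carrier $R$ | $1$ | $M$ | $M+1$ | $2a+2\sum_j\beta_j+2Y_R$ |

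Each laxity is smaller than the corresponding $D$. Put
$$I^*=(2a+M)/P+2\beta^*,\qquad B=\omega I^*+\sum_RC_R .$$
Let $\tau$ be the weighted system that Lemma 4 produces from $\tau'$, $p$ and $B$.

A slot restricts the players only when the selector covers it. The next lemma shows that the selector either chooses a legal pair of options or saves enough blocked time to pay for all the slots.

**Lemma 6 (Selector).** *Let $I$ be the blocked time of a frame that is covered by selector windows.*

*(a) Always $I\le I^*$. If $I>I^*-\gamma$, there is a pair $(q,q')\ne(0,0)$ such that the selector meets exactly the groups $(\cdot,q)$ of the first zone and the groups $(\cdot,q')$ of the second.*

*(b) For every $(q,q')\ne(0,0)$, some legal rational release sequence within $[0,L-P]$ covers those groups entirely and has $I=I^*$. Its releases before the second zone do not depend on $q'$.*

*Proof.* (a) Since $a$ and $M$ are multiples of $P$, each end contributes at most $a/P$ and the middle at most $M/P$.

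Consider one zone. A window meets at most one group, and at most one window meets a given cell. We compare the blocked time covered in the zone with $\beta^*$.

- If one of the cells $1,\dots,n+1$ is missed, at least $3Qγ$ is lost. Cells 0 and $n+2$ together can gain at most $(Q-1)\gamma$.
- If cell 0 or cell $n+2$ is missed, these two cells contribute at most $Q\gamma$ instead of $(Q+1)\gamma$.
- Otherwise, let $(j,q_j)$ be the group met in cell $j$. The window that meets it lies at depths at least $y_{j,q_j}-1$. Deeper windows lie at depths at least $y_{j+1,q_j}-1$, so $q_{j+1}\ge q_j$. The zone contributes at most $\beta^*-(q_{n+2}-q_0)\gamma$.

Thus a zone contributes at most $\beta^*$. It contributes at most $\beta^*-\gamma$ unless all its cells are met with the same option.

If group $(0,0)$ is met in both zones, the two windows concerned are released less than $M+P$ apart. At most $M/P-1$ windows then meet the middle, which loses at least $1\ge\gamma$. This proves (a).

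(b) Release at $0,P,\dots,a-P$ and at $L-a,\dots,L-P$. Place windows at the depths $[y_{j,q},y_{j,q}+1]$ in the first zone and $[y_{j,q'},y_{j,q'}+1]$ in the second. In the middle, release at $a'+P/2-2q+iP$ for $0\le i<M/P$, which continues the periodic pattern of the first zone. The separation between the last of these releases and the next is $P+2(q+q')-1\ge P$. ∎

### 5.3 Correctness

**Theorem 2.** *(a) If the lag game has a bounded winning strategy, then $\tau$ has a correct fluid scheduler for arbitrary real release times.*

*(b) Each sequence of adversary moves determines a release sequence of $\tau$ on a fixed rational grid. A scheduler that is correct on these sequences yields a winning strategy, whose answers are $(\mathrm{idle}_i-Y_i)/\varepsilon$, measured on the slots of the named option.*

*Proof of (b).* Release the additional tasks as in Lemma 4(b). In each frame, release the selector as in Lemma 6(b), using the two options of that round. Release each worker once per frame, with its window centred in the frame.

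Release each carrier with period $M+1=H/2$, starting at $a'$. Its jobs alternate between two kinds. One kind has a middle as its window. The other covers the cells of the second zone of a frame, the two ends that follow, and the cells of the first zone of the next frame.

By Lemma 4, $E\le B$ in every frame. The selector and the carrier jobs in the middle already contribute $B$ on blocked time. Hence no other job of $\tau'$ executes in blocked time, and the load is at most $p$ elsewhere in the frame. The selector covers the slots of the named options, so the players respect the capacities of those slots. By Lemma 5(a), the answers obey the options.

The laxity of a worker job is the blocked time in its window plus $2Y_i$. Its idle times on the two lists of slots therefore sum to at most $2Y_i$. The same holds for a carrier job that spans two frames. This is (1).

Finally, the releases up to the end of a zone depend only on the options named so far. Since the scheduler is online, the answers form a strategy.

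*Proof of (a).* **The rule.** Successive frames are the rounds of the game, however far apart they are. In each zone, the cell that comes first in time contains no slots. When it has elapsed, name the option whose group the selector met there. If there is none, or if this would give the pair $(0,0)$, name option 1. Obtain the answer of the winning strategy, and then an allocation from Lemma 5(b).

The selector runs throughout its windows. Within their windows, workers and carriers run

- at rate 1 in free time and in the slots of options not named;
- according to the allocation in the slots of the named option, with rate 0 beyond their reach;
- at rate 0 in blocked time, except that carriers receive some execution in middles, as specified below.

**Workers meet their deadlines.** There are four cases for a window of worker $i$.

1. It lies within $[a,L-a]$ of a frame and meets no cell beyond $i$. Its idle time is at most $M+2\sum_{j\le i}\beta_j+2Y_i+\varepsilon(z_i+z_i')$. By (1), this is at most the laxity.
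2. It lies within $[a,L-a]$ and meets a cell beyond $i$. It then reaches depth $(i+1.4)P$ on one side, and hence at most depth $iP$ on the other. By (9), its non-free time is at most
$$M+\sum_j\beta_j+\sum_{j<i}\beta_j+\gamma\le M+2\sum_{j\le i}\beta_j .$$
3. It contains a whole zone. It then has at least $2(n+3)P\ge D-M$ free time, so it is idle for at most $M$.
4. Otherwise it meets no middle, and it is idle for at most $2a'\le M$.

**Carriers meet their deadlines.** Fix a carrier $R$ with laxity $\ell$ and execution time $C=M-\ell$. By (1), the rule makes it idle for at most $\ell$ between two consecutive middles. The same holds before the first middle and after the last, because $\varepsilon\le Y_R$. So a job that meets no middle meets its deadline.

A job that meets a middle sticks out of it by some $s\in[0,M)$ on one side, and meets no other middle. Let $\varphi(s)$ be the free time within distance $s$ on one side of a middle when frames start exactly $H$ apart. Moving the neighbouring frame further away cannot reduce this free time. So the job receives at least $\max(\varphi(s),s-\ell)$ outside the middle. Give it
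$$\big(C-\max(\varphi(s),\,s-\ell)\big)^+$$
inside the middle, at a constant rate. This amount is at most the overlap $M-s$, and it is known when the overlap begins. The job then meets its deadline.

We claim that the carrier receives at most $C$ in any one middle. This is clear if only one of its jobs executes there. Otherwise two jobs do, and they stick out on opposite sides by $s_1$ and $s_2$, with $s_1+s_2\ge M+1$.

When frames start $H$ apart, the interval between two middles is symmetric and has length $M+2$. Hence $\varphi(s)+\varphi(M+2-s)=\varphi(M+2)$. Since $\varphi$ is nondecreasing and 1-Lipschitz,
$$\varphi(s_1)+\varphi(s_2)\ge\varphi(M+2)-1\ge M+1-2a-2\sum_j\beta_j-\gamma\ge C .$$
The two jobs therefore receive at most $2C-C=C$ in the middle.

**The bound $E\le B$ holds.** The load of $\tau'$ is at most $p$ in the free time of a frame and in the slots of the named options. In other slots it exceeds $p$ only if the selector is present, and then by at most $\omega$. Blocked time contributes at most $\omega I+\sum_RC_R$.

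If $I>I^*-\gamma$, Lemma 6(a) shows that the selector meets only groups of the named options, so $E\le B$. Otherwise, since the slots of a frame have total length at most $\gamma$,
$$E\le\omega(I^*-\gamma)+\sum_RC_R+\omega\gamma=B .$$
Lemma 4(a) completes the scheduler. ∎

## 6 Undecidability and Its Consequences

We now combine the reductions.

**Theorem 3.** *From programs enumerating sets $S_0,S_1$ of positive integers, one can compute a CD system and a dual-criticality implicit-deadline system, each with integer parameters and its own number of processors. For both systems, and in each of (S1)–(S3), the following hold.*

*(a) The system is feasible if and only if $S_0\cap S_1=\emptyset$.*

*(b) If $S_0=\emptyset$, it has a computable correct scheduler.*

*(c) If it has a computable correct scheduler, then some decidable set contains $S_1$ and is disjoint from $S_0$.*

*Proof.* Apply Sect. 5 to the game of Theorem 1. Scale time so that the task parameters, the slot endpoints and the grid of Theorem 2(b) are integral. Scale the widths and $m$ to integers. Lemma 2 gives the CD system. It has at least $m$ tasks, since before scaling the total width exceeds $\Omega+c$. Lemma 1 then gives the MC system.

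If the sets are disjoint, Theorems 1(a) and 2(a) and Lemma 2 give a correct scheduler for the CD system in (S1). This gives one in (S2) and (S3), and Lemma 1 transfers all three to the MC system. If $S_0=\emptyset$, every step is an explicit rational computation on integer releases, which proves (b).

Conversely, a correct scheduler for either system, in any setting, gives one for the weighted system in (S2). Theorems 2(b) and 1(b) yield a function $\pi$ that is 0 on $S_0$ and 1 on $S_1$. So the sets are disjoint, which completes (a).

The value $\pi(\nu)$ is a computable affine function of finitely many allocations up to integer times, on a release sequence computable from $\nu$. If the scheduler is computable, approximate $\pi(\nu)$ to within $1/3$ and accept $\nu$ when the result exceeds $1/2$. This decides a set as required in (c). ∎

The next three theorems hold in each of (S1)–(S3), both for dual-criticality implicit-deadline systems and for CD systems.

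**Theorem 4 (No exact test).** *The set of pairs $(\tau,m)$ such that $\tau$ is feasible on $m$ processors is not recursively enumerable, and hence is undecidable. Moreover, every algorithm that accepts only feasible systems fails to accept some system that has a computable correct scheduler.*

*Proof.* Given a Turing machine, let $S_0=S_1=\{1\}$ if it halts, and $S_0=S_1=\emptyset$ otherwise. Programs enumerating these sets can be computed from the machine. By Theorem 3, the resulting system is infeasible if the machine halts, and has a computable correct scheduler if it does not. The non-halting machines are not recursively enumerable. ∎

**Theorem 5 (No optimal algorithm).** *There is a feasible system that has no computable correct scheduler.*

*Proof.* There are two disjoint recursively enumerable sets of positive integers such that no decidable set contains one and is disjoint from the other [9]. Apply Theorem 3(a) and (c) to them. ∎

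**Theorem 6 (No finite set of rates and quantum).** *There are a system with a computable correct scheduler and an eventually periodic integer release sequence with the following property. On that sequence, with no overruns, every correct scheduler allocates infinitely many distinct amounts to jobs in the intervals $[t,t+1)$, $t\in\mathbb N$. In particular, no correct scheduler uses finitely many rates and changes them only at multiples of a rational quantum.*

*Proof.* Take $S_0=S_1=\emptyset$ and the release sequence that corresponds to Theorem 1(b), with every job needing exactly $C_i^L$. One worker has lag $\rho^\nu$ in round $\nu+3$. This lag is a fixed affine function of a fixed number of unit-interval allocations. It takes infinitely many values, so those allocations do too. ∎

Thus the equivalence of discrete and continuous schedules, proved in [5] for clairvoyant schedulers, fails for online schedulers at every rational time resolution.

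## 7 Summary

Multi-rate fluid scheduling narrows the gap between sufficient tests and feasibility for dual-criticality systems. We showed that no algorithm closes this gap. In settings (S1)–(S3), multiprocessor feasibility is undecidable, and a feasible system need not have a computable correct scheduler. The same holds for constrained-deadline sporadic tasks with a single criticality level.

These results concern exact feasibility and do not rule out approximate tests. The constructed systems have very many processors, so decidability on one processor, or on a small fixed number, remains open. Our proof also does not cover non-fluid schedulers with arbitrary real release times.
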